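\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\cB{{\cal B}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}

\title{Exact $\ell^1$ Representer Theorems in Every Dimension\\ with Linearly Many Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every subset $X$ of $\bR^d$, and more generally on every separable metric space of dimension at most $d$, we construct a continuous strictly positive definite kernel with two properties: (1) it generates a reproducing kernel Banach space with the $\ell^1$ norm; (2) any $n$ sampling points lie in a set of at most $(d+3)^2n$ centers, chosen without knowledge of the outputs, whose kernel functions span an exact minimizer of every regularized learning scheme. Tensor product constructions use the order of $n^d$ centers. We also prove that no extra centers are needed for the kernel $\exp(-\|s-t\|^\gamma)$ when $\gamma\le1/(100n)$, for every norm and dimension. This confirms a numerical observation of Song, Zhang and Hickernell. The order $1/n$ is optimal in Euclidean spaces of dimension at least three.
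\end{abstract}

\section{Introduction}

Penalizing the $\ell^1$ norm of the coefficients is a standard way to make a kernel expansion sparse, as in the lasso \cite{Tib}. If the centers of the expansion may range over the whole input space, the resulting minimization is infinite dimensional. In a reproducing kernel Hilbert space this causes no difficulty, because the representer theorem \cite{KW} places the centers at the sampling points. Our purpose is to obtain a comparable reduction for the $\ell^1$ norm on multivariate input spaces.

We work in the reproducing kernel Banach spaces (RKBS) of Song, Zhang and Hickernell \cite{SZH}. For a function $K$ on $X\times X$ and distinct points $\bx=\{x_1,\dots,x_n\}$, write $K[\bx]:=[K(x_k,x_j)]_{j,k}$ and $K_\bx(t):=(K(t,x_j))_j$. They call $K$ admissible if
\begin{enumerate}
\item[(A1)] every matrix $K[\bx]$ is nonsingular;
\item[(A2)] $K$ is bounded;
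\item[(A3)] the map $c\mapsto\sum_tc_tK(t,\cdot)$ is injective on $\ell^1(X)$;
\item[(A4)] $\|K[\bx]^{-1}K_\bx(t)\|_1\le1$ for all $\bx$ and $t$.
\end{enumerate}
Under (A2) and (A3), put
\[
\cB:=\Bigl\{\sum_tc_tK(t,\cdot):c\in\ell^1(X)\Bigr\},\qquad \Bigl\|\sum_tc_tK(t,\cdot)\Bigr\|_\cB:=\|c\|_1,
\]
and let $\cB^\sharp$ be the uniform closure of $\spn\{K(\cdot,x):x\in X\}$. By \cite[Theorem 3.4]{SZH}, these are RKBS with the reproducing kernel $K$. That is, they are Banach spaces of functions paired by a bilinear form with
\[
|\langle f,g\rangle_K|\le\|f\|_\cB\|g\|_\infty,\qquad\langle f,K(\cdot,x)\rangle_K=f(x),\qquad\langle K(x,\cdot),g\rangle_K=g(x).
\]
A regularized learning scheme at $\bx$ is a problem
\begin{equation}\label{scheme}
\inf_{f\in\cB}V(f(x_1),\dots,f(x_n))+\mu\phi(\|f\|_\cB),
\end{equation}
where $\mu>0$, $V$ and $\phi$ are continuous and nonnegative, and $\phi$ is nondecreasing and unbounded. The main theorem of \cite{SZH} says that, given (A1)--(A3), all these schemes have minimizers in $\cS^\bx:=\spn\{K(x,\cdot):x\in\bx\}$ exactly when (A4) holds.

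The difficulty is to satisfy (A4) with a continuous kernel. (Without continuity one could transport a univariate kernel by a bijection.) The admissible examples in \cite{SZH,CZZ} are univariate, and Lin, Song and Zhang \cite{LSZ} showed that (A4) fails for the Gaussian and for $\exp(-\|s-t\|_1)$ in two or more variables. In \cite[Section 6]{SZH} it was observed numerically that $\exp(-\|s-t\|_p^\gamma)$, $p=1,2$, appears to satisfy (A4) for small $\gamma$ and moderate $n$, and finding further kernels was left open.

Three substitutes for (A4) have been studied. Relaxed representer theorems \cite{SZH,LSZ,WSZ} keep the centers at $\bx$, but lose a factor equal to the Lebesgue constant. Theorems of Fisher--Jerome type \cite{FJ,WXY} give exact minimizers with at most $n$ centers in the real case, but the centers depend on the outputs and have to be found as part of the minimization. Finally, for tensor product dictionaries one can use the lattice generated by $\bx$, as Fang, Guntuboyina and Sen \cite{FGS} and Ki, Fang and Guntuboyina \cite{KFG} do. The same works for tensor products of admissible kernels. This reduction is exact and independent of the outputs, but the lattice has $n^d$ points in general.

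We seek a continuous kernel for which
\begin{itemize}
\item[---] the reduction to finitely many centers is exact;
\item[---] the centers depend on the sampling points alone;
\item[---] their number is linear in $n$, for every configuration of points.
\end{itemize}
The following notion takes the place of (A4).

\begin{defn}
A finite set $\bz$ with $\bx\subseteq\bz\subseteq X$ is a \emph{set of centers} for $\bx$ if for each $t\in X$ there is $\lambda(t)\in\bC^\bz$ such that
\begin{equation}\label{centers}
K(t,x)=\sum_{z\in\bz}\lambda_z(t)K(z,x)\ \mbox{ for all }x\in\bx,\qquad\|\lambda(t)\|_1\le1.
\end{equation}
It is \emph{strict} if one can take $\|\lambda(t)\|_1<1$ for all $t\notin\bz$.
\end{defn}

Thus (A4) says that every $\bx$ is a set of centers for itself. Our main result is the following. Dimension means covering dimension, so every subset of $\bR^d$ is included.

\begin{thm}\label{main}
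Let $X$ be a separable metric space of dimension at most $d$. There is a continuous, real, symmetric, strictly positive definite kernel $K$ on $X\times X$ with the following properties.
\begin{enumerate}
\item[(i)] $K$ satisfies (A1)--(A3), so $\cB$ and $\cB^\sharp$ are RKBS with the reproducing kernel $K$. If $X$ is compact then $\cB$ is uniformly dense in $C(X)$.
\item[(ii)] For every $n$, every set $\bx\subseteq X$ of $n$ points has a strict set of centers $\bz$ with $|\bz|\le(d+3)^2n$.
\item[(iii)] For this $\bz$, every scheme (\ref{scheme}) at $\bx$ has a minimizer of the form $\sum_{z\in\bz}c_zK(z,\cdot)$. If $\phi$ is strictly increasing then every minimizer has this form.
\end{enumerate}
\end{thm}

The order $n$ is optimal, since fewer than $n$ functions cannot interpolate arbitrary data. To our knowledge, no such linear bound was available for a continuous kernel satisfying (A1)--(A3), even on a square.

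Theorem \ref{main} uses one kernel for all sample sizes. If a bound on the sample size is given in advance, we can dispense with the extra centers and use an explicit kernel.

\begin{thm}\label{second}
\begin{enumerate}
\item[(i)] Let $(X,\rho)$ be a metric space without isolated points, and let $0<\gamma\le1/(100n)$. Then $K=\exp(-\rho^\gamma)$ satisfies (A2) and (A3). Every set $\bx$ of at most $n$ points has a positive definite matrix $K[\bx]$ and is a strict set of centers for itself. Hence Theorem \ref{main}(iii) holds with $\bz=\bx$.
\item[(ii)] There is $n_0$ such that the following holds for $n\ge n_0$ and $d\ge3$. Let $\varphi\ge0$ be nonincreasing and nonconstant on $[0,\infty)$, with $\varphi(0)-\varphi(r)=O(r^\gamma)$ as $r\to0$. If every $n$-point subset of $\bR^d$ is a set of centers for itself for the kernel $\varphi(\|s-t\|_2)$, then $\gamma\le6/n$.
\end{enumerate}
\end{thm}

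Section 2 relates sets of centers to regularized learning. Section 3 constructs the kernel of Theorem \ref{main}, and Section 4 finds its centers. Theorem \ref{second} is proved in Section 5.

\section{A General Representer Theorem}

We begin by extending the criterion of \cite{SZH} from $\bz=\bx$ to arbitrary sets of centers.

\begin{prop}\label{general}
Let $K$ satisfy (A2) and (A3), and let $\bx\subseteq\bz\subseteq X$ be finite sets. Every scheme (\ref{scheme}) at $\bx$ has a minimizer in $\cS^\bz$ if and only if $\bz$ is a set of centers for $\bx$. If $\bz$ is strict and $\phi$ is strictly increasing, then all minimizers lie in $\cS^\bz$.
\end{prop}
\begin{proof}
Assume (\ref{centers}). For $f=\sum_tc_tK(t,\cdot)$ define
\[
\tilde f:=\sum_{z\in\bz}\Bigl(\sum_tc_t\lambda_z(t)\Bigr)K(z,\cdot).
\]
Then $\tilde f=f$ on $\bx$ and $\|\tilde f\|_\cB\le\sum_t|c_t|\,\|\lambda(t)\|_1\le\|f\|_\cB$. So the infimum may be taken over the finite dimensional space $\cS^\bz$, where it is attained by continuity and coercivity. If $\bz$ is strict and $f\notin\cS^\bz$, then $\|\tilde f\|_\cB<\|f\|_\cB$, which gives the last assertion.

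Conversely, fix $t$ and take the loss $\sum_{x\in\bx}|f(x)-K(t,x)|^2$ with $\phi(r)=\max\{r-1,0\}$. The objective vanishes at $K(t,\cdot)$. The coefficients of a minimizer in $\cS^\bz$ therefore satisfy (\ref{centers}).
\end{proof}

We shall verify (\ref{centers}) through a maximum principle.

\begin{lem}\label{dual}
Let $K$ be real and satisfy (A1), and let $\bz\supseteq\bx$ be finite. Suppose that $|g(t)|<\max_\bz|g|$ for all $t\notin\bz$ and all nonzero $g$ in the real span of $K(\cdot,x)$, $x\in\bx$. Then $\bz$ is a strict set of centers for $\bx$.
\end{lem}
\begin{proof}
By (A1), restriction to $\bz$ is injective on this span. For $t\notin\bz$, the functional $g|_\bz\mapsto g(t)$ has norm less than one on a subspace of $\ell^\infty(\bz)$, by compactness of the unit sphere. A Hahn--Banach extension is the required $\lambda(t)$. For $t\in\bz$ use a coordinate vector.
\end{proof}

\section{Construction of the Kernel}

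The model for our kernel is the expansion of the Brownian bridge covariance in the Faber--Schauder system. We replace the hat functions by peaked partitions of unity, a device of Michael and Pe\l czy\'nski \cite{MP}. We sharpen each peak to a cone and keep all finer functions away from it. Interpolants then stay a definite amount below their maximum away from the nodes, and this margin will absorb all error terms.

By the compactification theorem \cite[Section 1.7]{Eng}, $X$ is homeomorphic to a dense subset of a compact metric space $(Y,\rho)$ of dimension at most $d$. We identify $X$ with this subset and put $D:=d+1$. For every $r>0$, the space $Y$ has a finite open cover by sets of diameter at most $r$ in which no point lies in more than $D$ sets. Supports are closed, and $\rho(t,\emptyset):=\infty$.

\begin{lem}\label{partition}
Let $F\subseteq Y$ be compact and $r>0$. There are a finite set $T\subseteq X$ and Lipschitz functions $p_v\ge0$ on $Y$, $v\in T$, such that $p_v(v)=1$ and $\sum_vp_v\le1$, with equality on $F$. Their supports meet $F$ and have diameter at most $r$, and no point lies in more than $D$ of them.
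\end{lem}
\begin{proof}
If $F$ is empty, take $T=\emptyset$. Otherwise choose, from a cover as above, a minimal subfamily $U_1,\dots,U_k$ covering $F$. For small $\varepsilon>0$ the functions $f_i:=(\min\{1,\rho(\cdot,Y\setminus U_i)\}-\varepsilon)_+$ satisfy $\sigma:=\min_F\sum_if_i>0$, and $\supp f_i\subseteq U_i$. Put $p_i:=f_i/\max\{\sum_lf_l,\sigma/2\}$. By minimality, $U_i$ contains a point of $F$ that lies in no other $U_l$. Near that point $p_i=1$, so $p_i(v_i)=1$ for some $v_i\in X$.
\end{proof}

We now define levels $j=1,2,\dots$ recursively. Set $H:=10^6D^2$, and start from $W_0:=\emptyset$, the function $\omega_0:=1$, and $\Lambda_0=\kappa_0=\delta_1:=1$. Suppose that $\omega_{j-1}$ is continuous, nonnegative, and positive off the finite set $W_{j-1}$. Choose $0<\kappa_j\le\kappa_{j-1}/2$ such that $\omega_{j-1}(t)\ge\kappa_j$ whenever $\rho(t,W_{j-1})\ge\delta_j/2$. Apply Lemma \ref{partition} to
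\[
F_j:=\{t:\rho(t,W_{j-1})\ge\delta_j\},\qquad r_j:=\min\Bigl\{\frac{\delta_j}2,\frac{\kappa_j}{32\Lambda_{j-1}}\Bigr\}.
\]
We call the points of the resulting set $T_j$ the \emph{nodes of level} $j$, and define
\[
e_v:=p_v\Bigl(1-\frac{\rho(\cdot,v)}{4r_j}\Bigr)\quad(v\in T_j),\qquad s_j:=\sum_{v\in T_j}e_v,\qquad\omega_j:=\tfrac12(1-s_j)\omega_{j-1},
\]
\[
W_j:=W_{j-1}\cup T_j,\qquad\Lambda_j:=\Lambda_{j-1}+2\sum_{v\in T_j}\Lip(e_v),\qquad n_j:=j+|W_j|.
\]
We have $\frac34p_v\le e_v\le p_v$ and
\begin{equation}\label{cone}
\sum_{v\in T_j}e_v(t)\rho(t,v)\le4r_j(1-s_j(t)).
\end{equation}
In particular $s_j<1$ off $T_j$, so $\omega_j>0$ off $W_j$. Finally, choose $\delta_{j+1}>0$ so small that
\begin{enumerate}
\item[(D1)] $2n_j\delta_{j+1}\le\delta_j$, and distinct points of $W_j$ are more than $3\delta_{j+1}$ apart;
\item[(D2)] a set of diameter at most $2n_j\delta_{j+1}$ meets at most $D$ of the sets $\supp e_v$, $v\in T_j$;
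\item[(D3)] $\Lambda_j\delta_{j+1}\le\kappa_jH^{-n_j}$.
\end{enumerate}
Requirement (D2) can be met by Lebesgue's number lemma, since each point has a neighborhood meeting at most $D$ supports. This completes the recursion. We record four immediate consequences, in which $v\in T_j$.
\begin{enumerate}
\item[(E1)] On $\supp e_v$ we have $\rho(\cdot,W_{j-1})\ge\delta_j/2$ and $\omega_{j-1}\ge\kappa_j$.
\item[(E2)] $e_v(v)=1$, and $e_v$ vanishes at all other points of $W_j$.
\item[(E3)] On $F_j$ we have $s_j\ge\frac34$. Hence $\max_{u\in T_j}e_u\ge\frac3{4D}$ and $\sum_{u\in T_j}e_u^2\ge\frac9{16D}$ there.
\item[(E4)] If $u\in W_j$ and $\rho(t,u)<\delta_{j+1}$, then $e_u(t)\ge1-\Lambda_j\delta_{j+1}\ge\frac34$.
\end{enumerate}
The kernel is
\begin{equation}\label{kernel}
K(s,t):=\sum_{j=1}^\infty a_j\sum_{v\in T_j}e_v(s)e_v(t),\qquad a_j:=(2/3)^{j/D}.
\end{equation}
The series converges uniformly on $Y\times Y$, so $K$ is bounded, continuous, symmetric and positive semidefinite. Note that $2^{-j}\le a_j\le1$. The next lemma provides the margin announced above.

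\begin{lem}\label{margin}
Let $h=\sum_{v\in W_j}\beta_ve_v$ be real, with $|h|\le1$ on $W_j$. Then $|\beta_v|\le2$ for all $v$, $\Lip(h)\le\Lambda_j$, and $|h|\le1-\omega_j$ on $Y$.
\end{lem}
\begin{proof}
We use induction, the case $j=0$ being trivial. Let $h_-$ be the part of the sum over $W_{j-1}$. By (E2) it agrees with $h$ on $W_{j-1}$, so the induction hypothesis applies to it, and $\beta_v=h(v)-h_-(v)$ for $v\in T_j$. This gives the first two assertions. For the third, write
\[
h(t)=(1-s_j(t))h_-(t)+\sum_{v\in T_j}e_v(t)h(v)+\sum_{v\in T_j}e_v(t)\bigl(h_-(t)-h_-(v)\bigr).
\]
If $s_j(t)=0$ then $|h(t)|\le1-\omega_{j-1}(t)\le1-\omega_j(t)$. Otherwise $\omega_{j-1}(t)\ge\kappa_j\ge32\Lambda_{j-1}r_j$, and (\ref{cone}) yields
\[
|h(t)|\le1-(1-s_j(t))\bigl(\omega_{j-1}(t)-4\Lambda_{j-1}r_j\bigr)\le1-\omega_j(t).\qedhere
\]
\end{proof}

\begin{prop}\label{universal}
The kernel (\ref{kernel}) is strictly positive definite and satisfies (A1)--(A3). The span of $K(t,\cdot)$, $t\in X$, is dense in $C(Y)$.
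\end{prop}
\begin{proof}
Let $h:Y\to[-1,1]$ be Lipschitz. By (E2) it has a unique interpolant $h_j$ on $W_j$ from $\spn\{e_v:v\in W_j\}$, and $h_j=h_{j-1}+\sum_{v\in T_j}(h-h_{j-1})(v)e_v$. Lemma \ref{margin} gives $|h_j|\le1$ and
\[
|h-h_j|\le(1-s_j)|h-h_{j-1}|+(\Lip(h)+\Lambda_{j-1})r_j.
\]
The last terms are summable in $j$. If $t$ is a node, then $h_j(t)=h(t)$ for large $j$. If not, then $s_j(t)\ge\frac34$ for infinitely many $j$. Indeed, either $t\in F_j$ infinitely often and (E3) applies, or for all large $j$ there is a point of $W_{j-1}$ within $\delta_j$ of $t$. In the latter case these points have unbounded levels, and (E4) applies. Thus $h_j\to h$ pointwise and boundedly.

Now let $\nu$ be a complex Borel measure on $Y$ with $\int K(s,t)\,d\nu(s)=0$ for all $t\in X$, and hence for all $t\in Y$. Integration against $\bar\nu$ shows that $\int e_v\,d\nu=0$ for every node $v$. By dominated convergence $\nu$ annihilates all Lipschitz functions, so $\nu=0$. Discrete measures give (A3), (A1) and strict positive definiteness. The density follows from the Hahn--Banach theorem.
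\end{proof}

\section{Representer Theorems with Linearly Many Centers}

Fix a set $\bx\subseteq X$ of $n$ points. Infinitely many functions $e_v$ may be nonzero on $\bx$. We shall show that, apart from a few coarse levels, a node is needed as a center only where a cluster of sampling points is about to split. There are fewer than $n$ splittings. This way of counting is familiar from the tree decompositions of computational geometry, such as \cite{CK}.

Let $J$ be the least $j\ge1$ with $n_j\ge n$. Then $|W_{J-1}|<n$, and $n_j\ge\max\{n,j\}$ for $j\ge J$. Join two points of $\bx$ when their distance is at most $2\delta_j$, and let $\cP_j$ be the partition of $\bx$ into the connected components, called \emph{clusters}. Then $\cP_{j+1}$ refines $\cP_j$, and $\cP_j$ consists of singletons for large $j$. Clusters in $\cP_j$ have diameter at most $2n\delta_j$. For $v\in T_j$, the support of $e_v$ meets at most one of them.

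For $w\in T_j$ and a point $y\ne w$ with $e_w(y)>0$, define a level $l=l(w,y)$ by two cases:
\begin{enumerate}
\item[(a)] if $\rho(y,w)\ge\delta_{j+1}$, then $l:=j+D$;
\item[(b)] otherwise, $l\ge j+2$ is determined by $\delta_l\le\rho(y,w)<\delta_{l-1}$.
\end{enumerate}
A node $w\in T_j$ with $j\ge J$ is \emph{selected} if there is $y\in\bx\setminus\{w\}$ with $e_w(y)>0$ whose clusters in $\cP_j$ and in $\cP_{l(w,y)+1}$ are different. Put
\begin{equation}\label{z}
\bz:=\bx\cup W_{J-1}\cup\{\mbox{selected nodes}\}\subseteq X.
\end{equation}

\begin{lem}\label{count}
We have $|\bz|\le(d+3)^2n$.
\end{lem}
\begin{proof}
Any two clusters, of any levels, are nested or disjoint. So at most $2n-1$ different sets occur as clusters, and at most $n-1$ of them are not singletons. Let $w\in T_j$ be selected by means of $y$, let $l=l(w,y)$, and assign $w$ to the cluster $C\in\cP_{j+1}$ containing $y$. By (D2), each pair $(C,j)$ accounts for at most $D$ nodes.

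If $C\notin\cP_j$, then $j$ is determined by $C$. This case gives at most $(2n-1)D$ nodes.

If $C\in\cP_j$, then $C\notin\cP_{l+1}$. So $C$ is not a singleton, and the last level $\tau$ with $C\in\cP_\tau$ satisfies $j+1\le\tau\le l$. The levels $j\ge\tau-D$ give at most $D^2$ nodes for this $C$. If $j<\tau-D$, then $l>j+D$, so we are in case (b). Then $w\in W_{\tau-2}$ and $\rho(y,w)<\delta_{l-1}\le\delta_{\tau-1}$. The diameter of $C$ is at most $2n\delta_\tau\le\delta_{\tau-1}$. Two such nodes are therefore within $3\delta_{\tau-1}$ of each other, and they coincide by (D1). In total,
\[
|\bz|\le2n+(2n-1)D+(n-1)(D^2+1)\le(D+2)^2n.\qedhere
\]
\end{proof}

The level $l(w,y)$ is chosen so that the levels $j,\dots,l$ contribute more to $K(y,y)$ than to $K(w,y)$.

\begin{lem}\label{peak}
Let $w\in T_j$, $y\ne w$, $e_w(y)>0$ and $l=l(w,y)$. Put $N:=\sum_{i=j}^la_i\sum_{v\in T_i}e_v(y)^2$. There is $\theta\ge a_l/(9D)$ such that
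\[
a_je_w(y)\le(1-\theta)N\qquad\mbox{and}\qquad\Lambda_{j-1}\rho(y,w)\le\theta\kappa_j/3.
\]
\end{lem}
\begin{proof}
\emph{Case (a).} We claim that the terms with $v\ne w$ contribute at least $\frac38a_j$ to $N$. Note that $a_i\ge\frac23a_j$ for $i\le j+D$. If $y\in F_i$ for all $j<i\le j+D$, the claim follows from (E3). Otherwise take the least $i\ge j$ with $y\notin F_{i+1}$, so that $i<j+D$. Some $u\in W_i$ has $\rho(y,u)<\delta_{i+1}\le\delta_i/2$. On the other hand $\rho(y,W_{i-1})\ge\delta_i/2$, by (E1) if $i=j$ and because $y\in F_i$ if $i>j$. Hence $u\in T_i$. Also $u\ne w$, as $\rho(y,w)\ge\delta_{j+1}$. By (E4), the term of $u$ alone is at least $\frac9{16}a_i\ge\frac38a_j$.

Since $e_w^2\ge e_w-\frac14$, the claim gives $N\ge a_j(e_w(y)+\frac18)$. Moreover $\Lambda_{j-1}\rho(y,w)\le\Lambda_{j-1}r_j\le\kappa_j/32$. So $\theta=1/9$ works.

\emph{Case (b).} Here $w\in W_{l-2}$. We have $\rho(y,w)\ge\delta_l$, and by (D1) the other points of $W_{l-2}$ are more than $2\delta_{l-1}$ away from $y$. So either $y\in F_l$, or $y$ is within $\delta_l$ of a node of level $l-1$. By (E3) or (E4), the levels $l-1$ and $l$ contribute at least $9a_l/(16D)$ to $N$. By (D3),
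\[
\Lambda_{l-2}\rho(y,w)\le\kappa_{l-2}H^{-(l-2)}\le\frac{\kappa_ja_l}{32D}.
\]
The left side bounds both $\Lambda_{j-1}\rho(y,w)$ and $1-e_w(y)$. Consequently $N\ge a_je_w(y)+a_l/(2D)$. As $a_je_w(y)\le1$, the value $\theta=a_l/(3D)$ works.
\end{proof}

In the rest of this section, $g=\sum_{x\in\bx}c_xK(\cdot,x)$ has real coefficients and $\max_Y|g|=1$. Write
\[
m_v:=\sum_{x\in\bx}c_xe_v(x),\qquad g_j:=\sum_{i=1}^ja_i\sum_{v\in T_i}m_ve_v,\qquad c(C):=\sum_{x\in C}c_x.
\]
Then $g_j\to g$ uniformly, and $g_j=g$ on $W_j$ by (E2). Lemma \ref{margin} shows that
\begin{equation}\label{bounds}
|g_j|\le1-\omega_j,\qquad\Lip(g_j)\le\Lambda_j,\qquad|m_v|\le2^{j+1}\quad(v\in W_j).
\end{equation}
We next show that a cluster acts on the coarser levels almost as a single point. This needs an argument, because the individual coefficients $c_x$ can be arbitrarily large when sampling points are close.

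\begin{lem}\label{cluster}
For $l\ge J$, $C\in\cP_{l+1}$, $y\in C$ and $v\in W_l$,
\begin{equation}\label{clustereq}
\Bigl|\sum_{x\in C}c_xe_v(x)-c(C)e_v(y)\Bigr|\le E_l:=\frac{\kappa_la_l}{32D(l+1)}.
\end{equation}
\end{lem}
\begin{proof}
Put
\[
Q:=\sup_{j\ge J}2^{-j}\max_{C'\in\cP_j}|c(C')|<\infty,\qquad\varepsilon_l:=\kappa_l(128/H)^{n_l}.
\]

\emph{Step 1: the left side of (\ref{clustereq}) is at most $\varepsilon_lQ$.} For each $k\ge l+1$, choose a point $y_{k,C'}$ in every $C'\in\cP_k$ contained in $C$, with $y_{l+1,C}=y$. Let $S_k:=\sum_{C'}c(C')e_v(y_{k,C'})$. Then $S_{l+1}=c(C)e_v(y)$, and $S_k=\sum_{x\in C}c_xe_v(x)$ for large $k$. Comparing each cluster of $\cP_{k+1}$ with the cluster of $\cP_k$ containing it, we get
\[
|S_{k+1}-S_k|\le n\cdot2^{k+1}Q\cdot\Lambda_l\cdot2n\delta_k.
\]
By (D3) and $n_{i+1}\ge n_i+1$, the sum of these bounds is at most
\[
n^2Q\kappa_l\sum_{i\ge l}2^{i+3}H^{-n_i}\le n^2Q\kappa_l2^{l+4}H^{-n_l}\le\varepsilon_lQ.
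\]
The last inequality uses $n^2\le4^{n_l}$ and $2^{l+4}\le32^{n_l}$.

\emph{Step 2: $Q\le(48D)^n$.} Fix $j\ge J$. The partition changes at most $n-1$ times, so there is $p$ with $j<p\le j+n$ and $\cP_p=\cP_{p+1}=\{C_1,\dots,C_k\}$. Choose $y_i\in C_i$ and put $q_i:=c(C_i)$. If $y_i\in F_p$, choose $v_i\in T_p$ with $e_{v_i}(y_i)\ge3/(4D)$, and set $y_i':=y_i$. Otherwise choose $v_i\in W_{p-1}$ with $\rho(y_i,v_i)<\delta_p$, and set $y_i':=v_i$. The $y_i$ are more than $2\delta_p$ apart, so the $v_i$ are distinct. Number them in order of nondecreasing level.

The matrix $M:=[e_{v_i}(y'_{i'})]_{i,i'}$ is upper triangular, by (E2) and because a support of level $p$ meets at most one cluster of $\cP_p$. Its entries lie in $[0,1]$, and its diagonal entries are at least $1/(2D)$. Back substitution gives
\[
\|q\|_1\le(1+2D)^k\|Mq\|_\infty\le(3D)^n\|Mq\|_\infty.
\]
Replacing $y'_{i'}$ by $y_{i'}$ changes an entry by at most $\Lambda_{p-1}\delta_p$. For $v_i\in W_{p-1}$ this is the Lipschitz bound, while for $v_i\in T_p$ and $y'_{i'}\ne y_{i'}$ both values vanish. Applying Step 1 to each $C_{i'}$ and using the bound on $m_{v_i}$ in (\ref{bounds}), we obtain
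\[
\|q\|_1\le(3D)^n\bigl(2^{p+1}+n\varepsilon_pQ+\Lambda_{p-1}\delta_p\|q\|_1\bigr).
\]
Since $p-1\ge J$, we have $(3D)^n\Lambda_{p-1}\delta_p\le(3D/H)^n\le\frac12$ and $(3D)^nn\varepsilon_p\le(768D/H)^n\le\frac12$. Therefore $\|q\|_1\le2^{j+2}(6D)^n+Q$. Every cluster of $\cP_j$ is a union of some $C_i$. Dividing by $2^j\ge2$ and taking the supremum over $j$ gives $Q\le4(6D)^n+Q/2$. Thus $Q\le8(6D)^n\le(48D)^n$.

Finally, $128\cdot48\cdot128<10^6$, so $\varepsilon_lQ\le\kappa_l(128D)^{-n_l}$. This is at most $E_l$, because $32D(l+1)/a_l\le32D\,4^l\le(128D)^{n_l}$.
\end{proof}

We can now prove the maximum principle.

\begin{thm}\label{maximum}
For every $t\in Y\setminus\bz$ we have $|g(t)|<1$.
\end{thm}
\begin{proof}
Suppose first that $t$ is not a node. Once $r_j<\rho(t,\bx)$, we have $m_ve_v(t)=0$ for all $v\in T_j$. So $|g(t)|=|g_j(t)|\le1-\omega_j(t)<1$ for large $j$.

Now let $t=w\in T_j$. Since $w\notin\bz$, we have $j\ge J$ and $w\notin\bx$. By (E1), (E2) and (\ref{bounds}),
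\[
g(w)=g_{j-1}(w)+a_jm_w,\qquad|g_{j-1}(w)|\le1-\kappa_j.
\]
If $e_w$ vanishes on $\bx$, we are done. Otherwise choose $y\in\bx$ with $e_w(y)>0$, and take $l,N,\theta$ from Lemma \ref{peak}. As $w$ is not selected, $y$ has the same cluster $C$ in all of $\cP_j,\dots,\cP_{l+1}$. Put $q:=c(C)$.

If $j\le i\le l$, $v\in T_i$ and $e_v(y)>0$, then $e_v$ vanishes on $\bx\setminus C$. Lemma \ref{cluster} then gives $|m_v-qe_v(y)|\le E_l$. It follows that
\[
|g(w)-g_{j-1}(w)-qa_je_w(y)|\le E_l,\qquad|g_l(y)-g_{j-1}(y)-qN|\le lE_l.
\]
Set $\lambda:=a_je_w(y)/N\in(0,1-\theta]$ and eliminate $q$. Up to an error of at most $(l+1)E_l$, the value $g(w)$ equals
\[
(1-\lambda)g_{j-1}(w)+\lambda g_l(y)+\lambda\bigl(g_{j-1}(w)-g_{j-1}(y)\bigr).
\]
The first two terms together have modulus at most $1-\theta\kappa_j$. The third has modulus at most $\Lambda_{j-1}\rho(y,w)\le\theta\kappa_j/3$. The error is at most $\kappa_ja_l/(32D)\le\theta\kappa_j/3$. Hence $|g(w)|\le1-\theta\kappa_j/3<1$.
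\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Restrict (\ref{kernel}) to $X\times X$. Part (i) follows from Proposition \ref{universal}. Since $Y$ is compact, Theorem \ref{maximum} shows that a nonzero real combination of $K(\cdot,x)$, $x\in\bx$, attains its maximum modulus on the set (\ref{z}) and nowhere else. Part (ii) now follows from Lemmas \ref{dual} and \ref{count}, and part (iii) from Proposition \ref{general}.
\end{proof}

The kernel (\ref{kernel}) is built on very rapidly decreasing scales. We do not know whether a translation invariant or H\"older continuous kernel on $\bR^d$, $d\ge2$, can have the same property, nor how the best constant depends on $d$.

\section{Powered Exponential Kernels}

Condition (A4) follows from diagonal dominance of the inverse kernel matrices. Mart\'inez, Michon and San Mart\'in \cite{MMS} proved such dominance for strictly ultrametric matrices. Deza and Maehara \cite{DM} showed that a power of order $1/n$ makes every $n$-point metric Euclidean, which gives positive definiteness. We obtain dominance for arbitrary metrics at this same order. The method is to add the scales of the kernel from fine to coarse and to follow the inverse matrix along its Riccati equation.

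\begin{prop}\label{dominant}
Let $x_1,\dots,x_m$ be distinct points of a metric space, where $2\le m\le n+1$, and let $0<\gamma\le1/(100n)$. The matrix $[\exp(-\rho(x_i,x_j)^\gamma)]$ is invertible, and its inverse has negative off-diagonal entries and positive row sums.
\end{prop}
\begin{proof}
Write $\rho_{ij}:=\rho(x_i,x_j)$, $\varphi(r):=e^{-r^\gamma}$, $u:=1-\varphi$ and $\psi:=u'$. Then
\begin{equation}\label{slow}
\frac{r\psi(r)}{u(r)}=\frac{\gamma r^\gamma}{e^{r^\gamma}-1}\le\gamma.
\end{equation}
For $0<r\le\infty$ let $G(r):=[\varphi(\rho_{ij})-\varphi(\rho_{ij}+r)]$. Our matrix is $G(\infty)$. We have $G'(r)=\psi(r)k$, where the matrix $k=k(r)$ is given by
\[
k_{ij}:=\frac{\psi(r+\rho_{ij})}{\psi(r)}=e^{-\eta_r(\rho_{ij})},\qquad\eta_r(s):=\int_r^{r+s}h,\qquad h(z):=\frac{1-\gamma}z+\gamma z^{\gamma-1}.
\]
Introduce the weights $w_{ij}:=\sqrt{1-k_{ij}}/k_{ij}$.

\emph{Step 1: estimates for $k$ and $w$.} Since $h$ is positive and decreasing, $\eta_r$ is increasing and subadditive. So $k_{ip}k_{pj}\le k_{ij}$ for all indices, and therefore
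\begin{equation}\label{diff1}
|k_{ij}-k_{pj}|\le k_{ij}(k_{ip}^{-1}-1)\le k_{ij}w_{ip}.
\end{equation}
The first inequality, together with $k_{iq}\le k_{ij}/k_{jq}$, bounds $|k_{ij}-k_{pj}-k_{iq}+k_{pq}|$ by $2k_{ij}(1-k_{ip})/(k_{ip}k_{jq})$. By symmetry the same holds with $1-k_{jq}$ in the numerator. The geometric mean of the two bounds gives
\begin{equation}\label{diff2}
|k_{ij}-k_{pj}-k_{iq}+k_{pq}|\le2k_{ij}w_{ip}w_{jq}.
\end{equation}
Next consider $-r\partial_r\eta_r(s)=r(h(r)-h(r+s))$. For $s\ge r$ this is at least $(1-\gamma)/2$. For $s\le r$ it is at least $(1-\gamma)\eta_r(s)/2$, because $-zh'(z)\ge(1-\gamma)h(z)$. In both cases it is at least $(1-\gamma)(1-e^{-\eta_r(s)})/2$. The function $\log(e^\eta\sqrt{1-e^{-\eta}})$ of $\eta>0$ has derivative at least $1/(2(1-e^{-\eta}))$. Hence
\begin{equation}\label{decay}
r\,\partial_r\log w_{ij}\le-(1-\gamma)/4\le-1/5\qquad(i\ne j).
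\end{equation}

\emph{Step 2: small $r$.} When $G(r)$ is invertible, put
\[
A:=G(r)^{-1},\qquad C_{ij}:=-A_{ij}\ (i\ne j),\qquad b_i:=\sum_jA_{ij},\qquad\Theta_i:=\frac1{b_i}\sum_{j\ne i}C_{ij}w_{ij}.
\]
Call $r<\infty$ \emph{good} if $G(r)$ is invertible, all $C_{ij}$ and $b_i$ are positive, and all $\Theta_i<1/4$. This is an open condition. As $r\to0$, the diagonal entries of $G(r)$ are $u(r)\sim r^\gamma$, and the others are asymptotic to $r\psi(\rho_{ij})$. The Neumann series gives $C_{ij}\sim r\psi(\rho_{ij})/u(r)^2$ and $b_i\sim1/u(r)$. Also $w_{ij}\sim\psi(r)/\psi(\rho_{ij})$. Thus $\Theta_i\to(m-1)\gamma\le1/100$, and all small $r$ are good. Let $(0,r_0)$ be the maximal initial interval of good values.

\emph{Step 3: the flow.} On this interval $A'=-\psi AkA$. Expand the products by means of $(Af)_i=b_if_i+\sum_{p\ne i}C_{ip}(f_i-f_p)$. By (\ref{diff1}) and (\ref{diff2}),
\[
|(Ak)_{ij}-b_ik_{ij}|\le\Theta_ib_ik_{ij},\qquad|(AkA)_{ij}-b_ib_jk_{ij}|\le(\Theta_i+\Theta_j+2\Theta_i\Theta_j)b_ib_jk_{ij}.
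\]
The last bracket is less than $5/8$. Moreover $b_j\le1/u$, since $G(r)$ has nonnegative entries and maps $b$ to the vector of ones. We conclude that
\begin{equation}\label{flow}
A_{ii}'<0,\qquad0<C_{ij}'\le2\frac\psi ub_ik_{ij},\qquad-b_i'=\psi\sum_j(Ak)_{ij}b_j\le2m\frac\psi ub_i.
\end{equation}
Combining this with (\ref{slow}), (\ref{decay}) and $k_{ij}w_{ij}\le1$, we get
\[
r\Theta_i'\le2(m-1)\gamma+2m\gamma\,\Theta_i-\frac{\Theta_i}5\le\frac1{50}-\frac4{25}\Theta_i.
\]
The right side is negative for $\Theta_i\ge1/5$. Hence $\Theta_i\le1/5$ throughout $(0,r_0)$.

As $r\uparrow r_0$, the entries of $A$ are monotone by (\ref{flow}), and they are bounded because $0<C_{ij}<A_{ii}$. So they converge, and the limit is the inverse of $G(r_0)$. By (\ref{flow}), $C_{ij}$ and $b_iu^{2m}$ are nondecreasing, so $C_{ij}$ and $b_i$ have positive limits. If $r_0$ were finite, it would thus be good, contrary to maximality. Therefore $r_0=\infty$, and the limit has the asserted properties.
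\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(i)]
Let $|\bx|=m-1\le n$ and $x_m=t\notin\bx$, and let $A$ be the inverse in Proposition \ref{dominant}. It is symmetric and strictly diagonally dominant with a positive diagonal. So it is positive definite, and hence so is $K[\bx]$. The last column of the identity $G(\infty)A=I$ gives
\[
K[\bx]^{-1}K_\bx(t)=(-A_{jm}/A_{mm})_{j<m},
\]
which has $\ell^1$ norm less than one. Thus $\bx$ is a strict set of centers for itself.

Condition (A2) is clear. For (A3), let $f=\sum_sc_sK(s,\cdot)$ with $c\in\ell^1(X)$, and fix $x\in X$. For $t\ne x$, the quotient $(K(s,x)-K(s,t))/\rho(x,t)^\gamma$ has modulus at most one. As $t\to x$, it tends to $1$ if $s=x$ and to $0$ otherwise. Since $x$ is not isolated, dominated convergence gives
\[
c_x=\lim_{t\to x}\frac{f(x)-f(t)}{\rho(x,t)^\gamma}.
\]
So $f$ determines $c$. Proposition \ref{general} completes the proof.
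\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(ii)]
It suffices to work in $\bR^3$. There are sets $\{x_1,\dots,x_n\}$ on the unit sphere whose mutual distances are at least $c/\sqrt n$, with an absolute $c>0$, and whose empirical measures converge weakly to the uniform measure. Minimizers of the logarithmic energy are an example \cite{RSZ,BHS}. Let $S_n$ be a random variable with
\[
\mathbb P(S_n\le s)=\max_i\frac1n\bigl|\{j:\|x_i-x_j\|_2\le s\}\bigr|.
\]
Then $\mathbb P(S_n=0)=1/n$, and by separation $\mathbb P(0<S_n\le s)\le Cs^2$ for an absolute $C$. Weak convergence to the uniform measure is uniform over spherical caps, so $\mathbb P(S_n\le s)\to s^2/4$ on $[0,2]$. By uniform integrability,
\[
\bE[\log S_n;\,S_n>0]\to\int_0^2\frac s2\log s\,ds=\log2-\frac12>\frac16.
\]
Choose $n_0$ so that this expectation is at least $1/6$ for $n\ge n_0$.

Put $R:=\varphi(0)-\varphi$, a bounded, nondecreasing, nonzero function. Apply (\ref{centers}) to the points $rx_1,\dots,rx_n$ and $t=0$. It shows that the nonnegative function $\frac1n\sum_j\varphi(\|\cdot-rx_j\|_2)$ is no larger at the origin than at one of the points $rx_i$. By the definition of $S_n$ and the monotonicity of $R$,
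\[
\bE R(rS_n)\le\min_i\frac1n\sum_jR(r\|x_i-x_j\|_2)\le R(r),\qquad r>0.
\]
For $0<\beta<\gamma$, the integral $\int_0^\infty R(r)r^{-\beta-1}dr$ is finite and positive. Integrating the last inequality against $r^{-\beta-1}$ gives $\bE S_n^\beta\le1$. On the other hand, $s^\beta\ge1+\beta\log s$ gives $\bE S_n^\beta\ge1-1/n+\beta/6$. Hence $\beta\le6/n$, and we let $\beta\uparrow\gamma$.
\end{proof}

\end{document}
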